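\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\tr}{\operatorname{tr}}
\newcommand*{\re}{\operatorname{Re}}
\newcommand*{\ci}{\mathrm{i}}
\newcommand*{\dt}{\,\mathrm{d}t}
\newcommand*{\ket}[1]{|#1\rangle}
\newcommand*{\bra}[1]{\langle #1|}
\newcommand*{\spr}[2]{\langle #1|#2\rangle}
\newcommand*{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{A universal observable for approximate Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

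\begin{abstract}
If the conditional mutual information $I(A:C|B)$ of a quantum state is small, then $C$ can be rebuilt from $B$ by a map that depends only on the marginal $\rho_{BC}$. The known converse in terms of fidelity loses a square root and depends on the dimension of $A$. We show that both losses disappear on the canonical purification. To every finite-dimensional $\rho_{BC}$ we associate an explicit observable on $B$, $C$ and their mirror copies. For every finite-dimensional extension $\rho_{ABC}$, its expectation $E$ in the canonical purification satisfies $\frac{\pi}{4}E\le I(A:C|B)\le c\,E\ln^2(8d/E)$, where $d=\min\{\dim A,\dim C\}$ and $c$ is an absolute constant. Combined with the trivial bound $2\ln d$, the upper bound is optimal up to a constant factor. Thus, once $\rho_{BC}$ is known, the approximate Markov property can be tested on copies of the canonical purification without access to $A$.
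\end{abstract}

\section{Introduction}
The conditional mutual information $I(A:C|B)_\rho:=H(AB)_\rho+H(BC)_\rho-H(B)_\rho-H(ABC)_\rho$ vanishes exactly on \emph{quantum Markov chains}, the states $\rho_{ABC}$ that a channel acting on $B$ can rebuild from $\rho_{AB}$~\cite{Pet86}.\footnote{All Hilbert spaces are finite-dimensional and all logarithms are natural. We write $H$ for the von Neumann entropy, $D$ for the relative entropy, and $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity.} Fawzi and Renner~\cite{FR15} proved a stable form of this fact: some channel $\cR_{B\to BC}$ satisfies
\begin{align}\label{eq_FR}
I(A:C|B)_\rho\ge-2\ln F\bigl(\rho_{ABC},\cR_{B\to BC}(\rho_{AB})\bigr)\ .
\end{align}
Sutter, Fawzi, and Renner~\cite{SFR16} showed that the channel can be taken \emph{universal}, so that one choice serves all extensions of a given $\rho_{BC}$. Junge, Renner, Sutter, Wilde, and Winter~\cite{JRSWW18}, building on~\cite{Wil15}, then found the explicit universal map
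\begin{align}\label{eq_twirl}
X_B\mapsto\int\beta_0(t)\,\rho_{BC}^{\frac{1+\ci t}2}\rho_B^{-\frac{1+\ci t}2}X_B\,\rho_B^{-\frac{1-\ci t}2}\rho_{BC}^{\frac{1-\ci t}2}\dt\ ,
\qquad \beta_0(t):=\frac{\pi}{2(\cosh\pi t+1)}\ .
\end{align}

The opposite direction is less satisfactory. Recovery with infidelity $\eps$ bounds $I(A:C|B)$ by roughly $\sqrt\eps\,\ln\dim A$~\cite{BSW15,FR15}. This is a square root away from~\eqref{eq_FR}. It also brings back the system $A$, which universality had removed, and which in many-body applications contains almost all the spins. Upper bounds without a dimension factor are known~\cite{SR18,RAW26}, but they involve divergences at least as large as the relative entropy, and these are not controlled by a fidelity.

It is therefore natural to ask whether universality has a counterpart for the converse. \emph{Is there a single test, built from $\rho_{BC}$ and not touching $A$, whose failure probability determines the conditional mutual information of every extension, up to logarithmic factors that do not involve $A$?} The error of the map~\eqref{eq_twirl} cannot play this role, as it suffers from both losses above (Appendix~\ref{app_examples}). Moreover, all extensions agree on $B\otimes C$, so the test needs access to some further system.

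In this work we answer the question affirmatively when the test may also act on the mirror copies of $B$ and $C$ in the canonical purification. We determine the logarithmic factor for our test up to constants. Equivalently to the ordinary setting, the test comes with a recovery procedure: the map~\eqref{eq_twirl} lifts to universal isometries between canonical purifications, and their error bounds the conditional mutual information from both sides.

That approximate Markovianity lets one transform canonical purifications locally is a theme of recent work on mixed-state phases. Li, Firanko, and Hsieh~\cite{LFH26} give a correspondence between local channels and unitaries on the doubled system. Huang, Sang, Wang, and Zou~\cite{HSWZ26} relate the conditional mutual information to the closeness, on $A$ and its mirror copy, of the canonical purifications of $\rho_{ABC}$ and $\rho_{AB}$. We know these two works only in part and claim no priority for our \emph{lower} bounds, which are short deductions from the multivariate Golden--Thompson inequality of Sutter, Berta, and Tomamichel~\cite{SBT17}. The contribution of this paper is the converse and its optimality. The converse depends on universality, since an isometry tailored to the state can succeed although $I(A:C|B)$ is large and $C$ is a single bit (Appendix~\ref{app_examples}).

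\section{Main result}\label{sec_main}
We identify an operator $X$ on a system $S$ with the vector $\ket X:=(X\otimes\id)\sum_i\ket i\ket i$ in $S\otimes\bar S$, where $\bar S$ is a mirror copy of $S$. Then $\spr XY=\tr X^\dagger Y$, and $\ket{\sqrt\rho}$ is the \emph{canonical purification} of $\rho$. Identity factors are suppressed and powers are taken on the support. We restrict $B$ to the support of $\rho_B$, so that $\rho_B$ is invertible.

Given $\rho_{BC}$, define an operator $V$ from $B\bar B$ to $BC\bar B\bar C$ and an observable $Q$ on $BC\bar B\bar C$ by
\begin{align}\label{eq_V}
V\ket{X_B}:=\bigl|\rho_{BC}^{\frac14}\rho_B^{-\frac14}X_B\,\rho_B^{-\frac14}\rho_{BC}^{\frac14}\bigr\rangle
\qquad\text{and}\qquad Q:=\id-VV^\dagger\ .
\end{align}
These are familiar objects: $V$ is the Hilbert space version of the transpose map~\cite{AC82,Pet86}, and $Q$ is that of a heat-bath generator (see, e.g.,~\cite{KB16}). For an extension $\rho_{ABC}$ we set
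\begin{align}
E:=\bra{\sqrt{\rho_{ABC}}}\,\id_{A\bar A}\otimes Q\,\ket{\sqrt{\rho_{ABC}}}
\qquad\text{and}\qquad d:=\min\{\dim A,\dim C\}\ .
\end{align}

\begin{theorem}\label{thm_main}
Let $A$, $B$, and $C$ be finite-dimensional. For any density operator $\rho_{BC}$ we have $0\le Q\le\id$, and every extension $\rho_{ABC}$ satisfies
\begin{align}\label{eq_main}
\frac\pi4\,E\ \le\ I(A:C|B)_\rho\ \le\ c\,E\,\ln^2\frac{8d}{E}\ ,
\end{align}
with $c=6000$. For $E=0$ the right-hand side is read as $0$.
\end{theorem}

We have not tried to optimize $c$. For later use we note that $x\mapsto x\ln^2(8d/x)$ is continuous, increasing, and concave on $[0,1]$, because $\ln8>2$.

\begin{example}
If $\rho_{BC}=\rho_B\otimes\rho_C$, then $Q=\id-\proj{\sqrt{\rho_C}}_{C\bar C}$. The test asks whether $C$ is purified by its own mirror copy.
\end{example}

To express the result in terms of recovery, let $\hat\rho_{BC}$ be $\rho_{BC}$ plus the projector onto its kernel. For $t\in\mathbb R$ define
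\begin{align}\label{eq_U}
U_t\ket{X_B}:=\bigl|\rho_{BC}^{\frac{1+\ci t}2}\rho_B^{-\frac{1+\ci t}2}X_B\,\rho_B^{\frac{\ci t}2}\hat\rho_{BC}^{-\frac{\ci t}2}\bigr\rangle
\quad\text{and}\quad
\delta:=\frac12\int\beta_0(t)\,\bigl\|\ket{\sqrt{\rho_{ABC}}}-U_t\ket{\sqrt{\rho_{AB}}}\bigr\|^2\dt\ .
\end{align}

\begin{corollary}\label{cor_main}
The $U_t$ are isometries from $B\bar B$ to $BC\bar B\bar C$ that depend only on $\rho_{BC}$. Every finite-dimensional extension $\rho_{ABC}$ satisfies
\begin{align}\label{eq_cor}
-2\ln(1-\delta)\ \le\ I(A:C|B)_\rho\ \le\ 3c\,\delta\,\ln^2\frac{8d}{\delta}\ .
\end{align}
\end{corollary}

\begin{remark}
Drawing $t$ from $\beta_0$, applying $U_t$, and discarding the mirror systems implements the map~\eqref{eq_twirl}. By monotonicity and concavity of the fidelity, this map achieves $F\ge1-\delta$. The left inequality in~\eqref{eq_cor} therefore contains the universal form of~\eqref{eq_FR} in finite dimensions, with the same constant.
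\end{remark}

The conditional mutual information never exceeds $2\ln d$. The next theorem shows that this is the only improvement that can be made to the upper bound in~\eqref{eq_main}, apart from the constant.

\begin{theorem}\label{thm_opt}
There is an absolute constant $c'>0$ such that for every integer $d\ge2$ and every $\eps\in(0,1]$ there is a state $\rho_{ABC}$ with $\dim A=d$ and $\dim C=2^{d-1}$ for which
\begin{align}\label{eq_optE}
E\le\eps\qquad\text{and}\qquad I(A:C|B)_\rho\ge c'\min\Bigl\{\ln d,\ \eps\ln^2\frac{8d}\eps\Bigr\}\ .
\end{align}
There is also a state with these dimensions for which
\begin{align}\label{eq_optdelta}
\delta\le\eps\qquad\text{and}\qquad I(A:C|B)_\rho\ge c'\min\Bigl\{1,\ \eps\ln^2\frac{8d}\eps\Bigr\}\ .
\end{align}
\end{theorem}

In particular, the square on the logarithm is needed in~\eqref{eq_main} and~\eqref{eq_cor} even when $A$ and $C$ are qubits.

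The lower bounds in Theorem~\ref{thm_main} and Corollary~\ref{cor_main} are proved in Section~\ref{sec_lower}, and the upper bounds in Section~\ref{sec_upper}. Theorem~\ref{thm_opt} is proved in Section~\ref{sec_opt}.

\section{Applications}
Suppose that $\rho_{BC}$ is known and that we are handed copies of the canonical purification of an unknown extension. Fix $\eps\in(0,1]$, perform the measurement $\{Q,\id-Q\}$ on $\lceil3/\eps\rceil\le4/\eps$ copies, and accept if the outcome $Q$ never occurs. This distinguishes
\begin{align}
I(A:C|B)_\rho\le\frac{\eps}{60}\qquad\text{from}\qquad I(A:C|B)_\rho>c\,\eps\ln^2\frac{8\dim C}{\eps}
\end{align}
with error probability below $\frac1{10}$. Indeed, by Theorem~\ref{thm_main}, the test rejects with probability at most $16/(60\pi)$ in the first case. In the second case $E>\eps$, so it accepts with probability at most $e^{-3}$. The number of copies does not depend on any dimension, and neither $A$ nor $\bar A$ is measured.

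Next consider a state $\rho$ of $n$ spins of dimension $q$. For each site $x$ choose a buffer region $B_x$, and let $A_x$ consist of all remaining sites. Let $Q_x$ be the observable~\eqref{eq_V} for $B=B_x$ and $C=\{x\}$. Then $\sum_xQ_x$ is a Hamiltonian on the doubled system whose terms are non-negative, live on the doubled regions $B_x\cup\{x\}$, and are computed from the marginals on these regions. Let $\bar E$ be its energy per site in $\ket{\sqrt\rho}$. Theorem~\ref{thm_main} and concavity give
\begin{align}
\frac\pi4\,\bar E\ \le\ \frac1n\sum_xI(A_x:x|B_x)_\rho\ \le\ c\,\bar E\,\ln^2\frac{8q}{\bar E}\ .
\end{align}
Thus $\rho$ is approximately Markov around an average site if and only if its canonical purification has low energy density. The constants depend neither on $n$ nor on the buffers. A converse involving $\ln\dim A_x$ would grow with the system size.

\section{Proof of the lower bounds}\label{sec_lower}
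In this section and the next we abbreviate
\begin{align}
\rho:=\rho_{ABC},\quad\sigma:=\rho_{BC},\quad\tau:=\rho_B,\quad\xi:=\sqrt{\rho_{ABC}},\quad\eta:=\sqrt{\rho_{AB}},\quad I:=I(A:C|B)_\rho\ .
\end{align}
We drop the ket notation where no confusion can arise. An \emph{exponential sum} is a function $z\mapsto\sum_jv_je^{\lambda_jz}$ with finitely many real $\lambda_j$ and with scalar, vector, or operator coefficients $v_j$. It is entire and bounded on vertical strips, so the three-lines theorem applies to it.

\subsection*{Step 1: A family of contractions}
Consider the exponential sum
\begin{align}
V(z):\ X_B\mapsto\sigma^z\tau^{-z}X_B\,\tau^{z-\frac12}\sigma^{\frac12-z}\ ,
\end{align}
which satisfies $V(\frac14)=V$ and
\begin{align}\label{eq_reflect}
\bigl(V(z)X\bigr)^\dagger=V(\tfrac12-\bar z)X^\dagger\ .
\end{align}
For $\re z=\frac12$ we have $\|\sigma^z\tau^{-z}X\|_2^2=\tr X^\dagger\tau^{-\bar z}(\tr_C\sigma)\tau^{-z}X=\|X\|_2^2$. The factors to the right of $X$ are unitary in the case of $U_t$, and contractions in the case of $V(z)$. Hence $U_t$ is an isometry and $\|V(z)\|\le1$ on this line. By~\eqref{eq_reflect} the same bound holds for $\re z=0$, and so for $0\le\re z\le\frac12$. In particular $0\le Q\le\id$.

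Let $f(z):=\bra\xi V(z)\ket\eta$, so that $|f|\le1$ on this strip. The support of $\xi$ lies in $A\otimes\operatorname{supp}\sigma$, and therefore $\bra\xi U_t\ket\eta=f(\frac{1+\ci t}2)$. By~\eqref{eq_reflect}, $f(\frac{\ci t}2)$ is the complex conjugate of $f(\frac{1+\ci t}2)$. Lemma~\ref{lem_integrals} thus gives
\begin{align}
1-\delta&=\int\beta_0(t)\re f\bigl(\tfrac{1+\ci t}2\bigr)\dt=\int\beta_0(t)\,f\bigl(\tfrac{1+\ci t}4\bigr)\dt\ ,\label{eq_mid}\\
1-f(\tfrac14)&=\int\frac{1-\re f(\frac{1+\ci t}2)}{\cosh\pi t}\dt\ .
\end{align}
Since $\frac2\pi\beta_0(t)\le1/\cosh\pi t\le\frac4\pi\beta_0(t)$, it follows that
\begin{align}\label{eq_compare}
\frac2\pi\,\delta\le1-f(\tfrac14)\le\frac4\pi\,\delta\ .
\end{align}

\subsection*{Step 2: The middle line}
On the middle line of the strip,
\begin{align}\label{eq_fmid}
f\bigl(\tfrac{1+\ci t}4\bigr)=\bigl\|\rho^{\frac{1+\ci t}4}\sigma^{\frac{1+\ci t}4}\tau^{-\frac{1+\ci t}4}\rho_{AB}^{\frac{1+\ci t}4}\bigr\|_2^2\in[0,1]\ .
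\end{align}
At $t=0$ this is the trace that defines the R\'enyi conditional mutual information of order $\frac12$ in~\cite{BSW15}. Rotated versions of it were studied in~\cite{DW16}.

The multivariate Golden--Thompson inequality~\cite[Corollary~3.3]{SBT17} states, for the Schatten $2$-norm and Hermitian matrices $M_k$, that
\begin{align}
\ln\Bigl\|\exp\sum_kM_k\Bigr\|_2\le\int\beta_0(t)\ln\Bigl\|\prod_k\exp\bigl((1+\ci t)M_k\bigr)\Bigr\|_2\dt\ .
\end{align}
Assume first that $\rho$ is invertible, and put $M:=\frac12(\ln\rho+\ln\sigma-\ln\tau+\ln\rho_{AB})$. The Gibbs variational principle, the inequality just stated, and Jensen's inequality with~\eqref{eq_mid} give in turn
\begin{align}
-\frac I2=\tr\rho(M-\ln\rho)\le\ln\tr e^M\le\int\beta_0(t)\ln f\bigl(\tfrac{1+\ci t}4\bigr)\dt\le\ln(1-\delta)\ .
\end{align}
The expression~\eqref{eq_fmid} is continuous in $\rho$ as long as $\tau$ is invertible. By dominated convergence, $1-\delta\ge e^{-I/2}$ holds for all $\rho$. This is the lower bound in~\eqref{eq_cor}.

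Finally, $\|V^\dagger\xi\|_2\ge f(\frac14)\ge0$. With~\eqref{eq_compare} we obtain
\begin{align}\label{eq_Edelta}
E=1-\|V^\dagger\xi\|_2^2\le2\bigl(1-f(\tfrac14)\bigr)\le\frac8\pi\,\delta\le\frac4\pi\,I\ ,
\end{align}
which is the lower bound in~\eqref{eq_main}.

\section{Proof of the upper bounds}\label{sec_upper}
We bound $I$ by a derivative of a holomorphic curve at a point where the curve touches the unit sphere of a Hilbert space. Curves of this kind underlie~\cite{Wil15,JRSWW18,DW16}, and Yang~\cite{Yan26} derives exact formulas for $I$ from one of them. Here we need to control the derivative from the norm of the curve at a single interior point. Step~1 isolates this estimate, and Steps~2 and~3 verify its hypotheses.

\subsection*{Step 1: Holomorphic curves close to the sphere}
\begin{lemma}\label{lem_curve}
Let $\zeta$ be an exponential sum with values in a Hilbert space, let $h(w):=\spr{\zeta(0)}{\zeta(w)}$, and let $0<\eps\le1\le M$. Assume that
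\begin{enumerate}
\item[(i)] $\|\zeta(0)\|=1$ and $\|\zeta(w)\|\le1$ for $0\le\re w\le\frac12$,
\item[(ii)] $\|\zeta(\frac14)\|^2\ge1-\eps$,
\item[(iii)] $|h(w)|\le M$ for $\re w=-\frac12$.
\end{enumerate}
Then $|h'(0)|\le2560\,\eps\ln^2(8M/\eps)$.
\end{lemma}

\begin{proof}
Set
\begin{align}
\ell:=\ln\frac{8M}\eps>2,\quad\theta:=\frac1{8\ell}<\frac1{16},\quad\kappa:=\frac\eps\theta,\quad\zeta_*:=\zeta(\tfrac14),\quad r:=\|\zeta(0)-\zeta_*\|,\quad m:=r\sqrt\kappa+\kappa\ .
\end{align}
We bound $g(w):=h(w)-h(\frac14)$ near the origin in terms of the unknown distance $r$. The same bound will then control $r$ itself.

The function $q(w):=1-\spr{\zeta_*}{\zeta(w)}$ has non-negative real part on the strip $0<\re w<\frac12$, and $q(\frac14)\in[0,\eps]$. The map $u=\tan\pi(w-\frac14)$ takes this strip conformally onto the unit disc. For $w=\theta+\ci t$, the Herglotz representation gives
\begin{align}
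|q(w)|\le\eps\,\frac{1+|u|}{1-|u|}\le2\eps\,\frac{1+|u|^2}{1-|u|^2}=2\eps\,\frac{\cosh2\pi t}{\sin2\pi\theta}\le\frac\kappa2\cosh2\pi t\ ,
\end{align}
where we used $\sin2\pi\theta\ge4\theta$. Consequently $\|\zeta(w)-\zeta_*\|^2\le2\re q(w)\le\kappa\cosh2\pi t$. From the identity
\begin{align}
g(w)=\spr{\zeta(0)-\zeta_*}{\zeta(w)-\zeta_*}+q(\tfrac14)-q(w)
\end{align}
and $\eps\le\kappa/2$ we conclude that
\begin{align}\label{eq_right}
|g(\theta+\ci t)|\le m\cosh2\pi t\le m\,e^{2\pi^2t^2}\ .
\end{align}

Let $G(w):=e^{2\pi^2w^2}g(w)$, which is bounded on vertical strips. On the line $\re w=\theta$ we have $|G|\le m\,e^{2\pi^2\theta^2}$ by~\eqref{eq_right}. On the line $\re w=-\frac12$, hypothesis~(iii) and $m\ge16\eps$ give
\begin{align}
|G|\le2Me^{\pi^2/2}\le18\,m\,M/\eps\le m\,e^{2\ell}\ .
\end{align}
In the three-lines theorem for this strip, a point with $|w|\le\theta$ gives weight at most $4\theta$ to the left line. Hence
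\begin{align}\label{eq_disc}
|g(w)|\le e^{2\pi^2\theta^2}|G(w)|\le m\,e^{4\pi^2\theta^2+8\theta\ell}\le4m\qquad\text{for }|w|\le\theta\ .
\end{align}

Taking $w=0$ yields $r^2\le2-2\re h(\frac14)=2\re g(0)\le8m$. Therefore $m\le\sqrt{8m\kappa}+\kappa\le\frac m2+5\kappa$, that is, $m\le10\kappa$. Cauchy's estimate applied to~\eqref{eq_disc} now gives $|h'(0)|\le4m/\theta\le40\eps/\theta^2=2560\,\eps\ell^2$.
\end{proof}

\subsection*{Step 2: The curve attached to a state}
Assume for now that $\rho$ is invertible, and fix any $\eps>0$ with $E\le\eps\le1$. The operator
\begin{align}
Y_{AB}:=V^\dagger\xi=\tau^{-\frac14}\tr_C\bigl(\sigma^{\frac14}\xi\sigma^{\frac14}\bigr)\tau^{-\frac14}
\end{align}
is non-negative and satisfies $\tr Y^2=1-E$. Choose $\lambda\in[0,1]$ with $\lambda^2(1-E)=1-\eps$, and define
\begin{align}
\omega_{AB}:=\lambda^2Y^2+\eps\rho_{AB}\qquad\text{and}\qquad\zeta(w):=\omega^w\tau^{-w}\sigma^w\rho^{\frac12-w}\ .
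\end{align}
Then $\omega$ is an invertible density operator. We regard $\zeta$ as a curve in the space of operators on $A\otimes B\otimes C$ with the Hilbert--Schmidt norm.

For $\re w=0$ we have $\|\zeta(w)\|_2=\|\xi\|_2=1$. For $\re w=\frac12$, tracing out $C$ first gives
\begin{align}
\|\zeta(w)\|_2^2=\tr\bigl(\omega\,\tau^{-w}\sigma\tau^{-\bar w}\bigr)=\tr\omega_{AB}=1\ .
\end{align}
So~(i) holds by the three-lines theorem. Operator monotonicity of the square root gives $\sqrt\omega\ge\lambda Y$, and hence
\begin{align}
\|\zeta(\tfrac14)\|_2^2=\tr Y\sqrt\omega\ge\lambda\tr Y^2\ge1-\eps\ ,
\end{align}
which is~(ii). Furthermore, $h(w)=\tr\rho^{1-w}\omega^w\tau^{-w}\sigma^w$, so that
\begin{align}\label{eq_derivative}
-h'(0)=\tr\rho\,(\ln\rho-\ln\omega+\ln\tau-\ln\sigma)=I+D(\rho_{AB}\|\omega)\ge I\ .
\end{align}

\subsection*{Step 3: Growth to the left of the strip}
We claim that~(iii) holds with $M=d/\sqrt\eps$. Write $d_A$ and $d_C$ for the dimensions of $A$ and $C$. Averaging $\rho$ over the Weyl unitaries on $A$, respectively on $C$, shows that
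\begin{align}
\rho\le d_A\,\sigma\qquad\text{and}\qquad\rho\le d_C\,\rho_{AB}\le\frac{d_C}\eps\,\omega\ .
\end{align}
Note also that $\rho\le kX$ implies $\rho^{\frac12}X^{-1}\rho^{\frac12}\le k\,\id$, and thus $\tr\rho^2X^{-1}\le k$.

Let $\re w=-\frac12$. We apply the Cauchy--Schwarz inequality in two ways. First,
\begin{align}\label{eq_CS}
|h(w)|^2\le\bigl\|\rho^{\frac12-w}\omega^w\bigr\|_2^2\,\bigl\|\tau^{-w}\sigma^w\rho^{\frac12}\bigr\|_2^2
=\tr(\rho^2\omega^{-1})\,\tr_{BC}\bigl(\tau\,\sigma^w\sigma\sigma^{\bar w}\bigr)\le\frac{d_C}\eps\cdot d_C\ ,
\end{align}
where we used $\tr_A\rho=\sigma$ and $\sigma^w\sigma\sigma^{\bar w}=\id_{BC}$. Second,
\begin{align}
|h(w)|^2\le\bigl\|\rho^{\frac12}\omega^w\tau^{-w}\bigr\|_2^2\,\bigl\|\sigma^w\rho^{\frac12-w}\bigr\|_2^2
=\tr_{AB}\bigl(\tau\,\omega^{\bar w}\rho_{AB}\,\omega^w\bigr)\,\tr(\rho^2\sigma^{-1})\le\frac{d_A}\eps\cdot d_A\ ,
\end{align}
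where we used $\omega^{\bar w}\rho_{AB}\,\omega^w\le\id_{AB}/\eps$. This proves the claim.

\subsection*{Step 4: Conclusion}
We have $\ln(8M/\eps)\le\frac32\ln(8d/\eps)$. Lemma~\ref{lem_curve} and~\eqref{eq_derivative} therefore give $I\le5760\,\eps\ln^2(8d/\eps)$. Take $\eps=E$, or let $\eps\to0$ if $E=0$. This proves the upper bound in~\eqref{eq_main} for invertible $\rho$. Both $I$ and $E$ are continuous on the set of states with invertible $\tau$, so the bound holds in general. This completes the proof of Theorem~\ref{thm_main}.

For Corollary~\ref{cor_main}, note that $\delta\le1$ by~\eqref{eq_mid} and~\eqref{eq_fmid}, and that $E\le3\delta$ by~\eqref{eq_Edelta}. If $E\le\delta$, the upper bound in~\eqref{eq_cor} follows from the monotonicity of $x\ln^2(8d/x)$. Otherwise $\delta<E\le3\delta$, and then $E\ln^2(8d/E)\le3\delta\ln^2(8d/\delta)$.

\section{Proof of Theorem~\ref{thm_opt}}\label{sec_opt}
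The construction uses a vector $\psi$ that is spread coherently over $L$ scales of the spectrum of the marginal, and a channel under which only this vector decays. A decay costs about $L$ units of relative entropy. The observable $Q$, however, only sees the decay probability averaged over a short modular evolution, which is smaller by a factor of order $L$.

\subsection*{Step 1: A single block}
Fix an integer $L\ge6$, and numbers $0<\gamma\le\frac12$ and $0<p\le e^{-6L}$. Constants implicit in $O(\cdot)$ are absolute. Let $S$ have the orthonormal basis $\ket0,\ldots,\ket L$, and put
\begin{align}
\ket\psi:=\frac1{\sqrt L}\sum_{j=1}^L\ket j,\quad P:=\proj\psi,\quad K:=\id-(1-\sqrt{1-\gamma})P,\quad\Lambda:=\sum_{j=1}^Le^{-L-j}\proj j\ .
\end{align}
The operator $J:=K\otimes\ket0_C+\sqrt\gamma\,\ket0\!\bra\psi\otimes\ket1_C$ is an isometry from $S$ to $B\otimes C$, where $B=S$ and $C$ is a qubit. Let $\cN(X):=\tr_CJXJ^\dagger$. With $s_0:=1-\tr\Lambda\ge\frac12$ we define
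\begin{align}
s:=s_0\proj0+\Lambda,\qquad\omega_1:=\tfrac12\bigl(\proj0+P\bigr),\qquad\omega_0:=\frac{s-p\,\omega_1}{1-p}\ .
\end{align}
Since $s\ge e^{-2L}\id$, we have
\begin{align}\label{eq_sandwich}
(1-\kappa)s\le\omega_0\le(1+\kappa)s\qquad\text{for }\kappa:=p\,e^{2L}<1\ .
\end{align}
In particular, $\omega_0$ is a state. Let $V$ be the operator~\eqref{eq_V} for the marginal $\sigma:=JsJ^\dagger$. The reduced state of $\sigma$ on $B$ is
\begin{align}
\tau=\tau_0\proj0+\tilde\Lambda,\qquad\text{where}\quad\tilde\Lambda:=K\Lambda K,\quad\tau_0:=s_0+\gamma\mu,\quad\mu:=\bra\psi\Lambda\ket\psi\le e^{-L}\ .
\end{align}
For a state $\omega$ on $S$ let $Y_\omega:=V^\dagger(J\sqrt\omega J^\dagger)=\tau^{-\frac14}\cN(s^{\frac14}\sqrt\omega\,s^{\frac14})\tau^{-\frac14}$, and set
\begin{align}
a(\omega):=\tr Y_\omega^2,\qquad b(\omega):=\tr Y_\omega\sqrt{\cN(\omega)},\qquad\Delta(\omega):=D(\omega\|s)-D(\cN(\omega)\|\tau)\ .
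\end{align}
Then $b\ge0$, $b^2\le a\le1$, $\Delta\ge0$, and $a(s)=b(s)=1$.

\begin{lemma}\label{lem_block}
The following estimates hold.
\begin{enumerate}
\item[(i)] $1-a(\omega_0)$ and $1-b(\omega_0)$ are at most $4p\,e^{-2L}$.
\item[(ii)] $1-a(\omega_1)=O(\gamma/L)$ and $1-b(\omega_1)=O(\gamma/L+\gamma^2)$.
\item[(iii)] $\Delta(\omega_1)\ge\gamma L/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $J\sqrt{\omega_0}J^\dagger=\sqrt\sigma+X$ and $\sqrt{\cN(\omega_0)}=\sqrt\tau+Z$. By~\eqref{eq_sandwich} and operator monotonicity, $-\kappa\sqrt\sigma\le X\le\kappa\sqrt\sigma$. Hence $\kappa^2-\|X\|_2^2=\tr(\kappa\sqrt\sigma-X)(\kappa\sqrt\sigma+X)\ge0$. Since $\cN$ is positive, the same argument gives $\|Z\|_2\le\kappa$. Normalization implies $\spr X{\sqrt\sigma}=-\frac12\|X\|_2^2$ and $\spr{\sqrt\tau}Z=-\frac12\|Z\|_2^2$. Using $V\sqrt\tau=\sqrt\sigma$ and $V^\dagger\sqrt\sigma=\sqrt\tau$ we find
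\begin{align}
b(\omega_0)=1-\tfrac12\|X\|_2^2-\tfrac12\|Z\|_2^2+\bra XV\ket Z\ge1-2\kappa^2\ .
\end{align}
The claim follows from $1-a\le2(1-b)$ and $\kappa^2\le p\,e^{-2L}$.

(ii) On the span of $\ket1,\ldots,\ket L$ let $T:=\tilde\Lambda^{-\frac14}K\Lambda^{\frac14}$ and $\varphi:=T\psi$. Keeping only the Kraus operator $K$ of $\cN$ gives $\sqrt2\,Y_{\omega_1}\ge\sqrt{s_0/\tau_0}\,\proj0+\proj\varphi$. Moreover, $2\cN(\omega_1)=(1+\gamma)\proj0+(1-\gamma)P$. Therefore
\begin{align}
2a(\omega_1)\ge\frac{s_0}{\tau_0}+\|\varphi\|^4\qquad\text{and}\qquad2b(\omega_1)\ge\sqrt{1+\gamma}\,\sqrt{\frac{s_0}{\tau_0}}+\sqrt{1-\gamma}\,|\spr\psi\varphi|^2\ .
\end{align}
We have $s_0/\tau_0\ge1-2\gamma e^{-L}$ and $|\spr\psi\varphi|^2\ge\|\varphi\|^2-\|\varphi-\psi\|^2$. Also, $\sqrt{1+\gamma}+\sqrt{1-\gamma}=2-O(\gamma^2)$. It thus suffices to prove
\begin{align}\label{eq_phi}
\|\varphi\|^2\ge1-\frac{17\gamma}L\qquad\text{and}\qquad\|\varphi-\psi\|\le\gamma\ .
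\end{align}

For the first inequality consider the exponential sum $y(z):=\tilde\Lambda^zK^{-1}\Lambda^{-z}\psi$. Because $K^{-1}\tilde\Lambda K^{-1}=\Lambda$, it has norm $1$ on the line $\re z=\frac12$. Because $K^{-2}=\id+\frac\gamma{1-\gamma}P$, it satisfies $\|y(\frac{\ci t}2)\|^2\le1+2\gamma|\bra\psi\Lambda^{\ci t/2}\ket\psi|^2$. Lemma~\ref{lem_integrals}, convexity of the squared norm, and~\eqref{eq_fourier} yield
\begin{align}
\|y(\tfrac14)\|^2\le1+\gamma\int\frac{|\bra\psi\Lambda^{\ci t/2}\ket\psi|^2}{\cosh\pi t}\dt
=1+\frac\gamma{L^2}\sum_{j,k=1}^L\frac1{\cosh\frac{j-k}4}\le1+\frac{17\gamma}L\ ,
\end{align}
where the last step uses $\sum_{n\in\mathbb Z}2e^{-|n|/4}<17$. Since $\spr{y(\frac14)}\varphi=1$, the first inequality in~\eqref{eq_phi} follows by Cauchy--Schwarz.

For the second inequality let $u$ and $v$ be eigenvectors of $\tilde\Lambda$ and $\Lambda$, with eigenvalues $\tilde\lambda$ and $\lambda$, and put $r:=(\lambda/\tilde\lambda)^{1/4}$. Then $\bra uT\ket v=r\bra uK\ket v$, while $\tilde\Lambda K^{-1}=K\Lambda$ gives $\bra uK^{-1}\ket v=r^4\bra uK\ket v$. As $r$ lies between $1$ and $r^4$, the number $\bra uT\ket v$ is a convex combination of $\bra uK\ket v$ and $\bra uK^{-1}\ket v$. Both $K-\id$ and $K^{-1}-\id$ are multiples of $P$ with a coefficient of modulus at most $\gamma$. Hence $|\bra u(T-\id)\ket v|\le\gamma|\bra uP\ket v|$. Squaring and summing over the two eigenbases gives $\|T-\id\|_2\le\gamma$.

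(iii) Let $\cN'$ be the channel with Kraus operators $K$ and $\sqrt\gamma\,\ket*\!\bra\psi$, where $\ket*$ is a new basis vector. Data processing gives $\Delta(\omega_1)\ge D(\cN'(\omega_1)\|\cN'(s))-D(\cN(\omega_1)\|\tau)$. All four states here are block diagonal, and the contributions of the block spanned by $\ket1,\ldots,\ket L$ cancel. Using $\tau_0\ge s_0$ we obtain
\begin{align}
\Delta(\omega_1)&\ge\frac12\ln\frac1{2s_0}+\frac\gamma2\ln\frac1{2\mu}-\frac{1+\gamma}2\ln\frac{1+\gamma}{2\tau_0}\nonumber\\
&\ge\frac\gamma2\ln\frac{s_0}\mu-\frac{1+\gamma}2\ln(1+\gamma)\ \ge\ \frac\gamma2(L-3)\ \ge\ \frac{\gamma L}4\ .
\end{align}
This proves the lemma.
\end{proof}

\subsection*{Step 2: Many blocks}
Let $n:=d-1$. Prepare $n$ blocks independently, each in $\omega_1$ with probability $p$ and in $\omega_0$ otherwise. Record in $A$ only the position of the first $\omega_1$, or the value $d$ if there is none. The resulting probabilities and conditional states are
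\begin{align}
\pi_i=(1-p)^{i-1}p,\quad\Omega_i=\omega_0^{\otimes(i-1)}\otimes\omega_1\otimes s^{\otimes(n-i)}\quad(i\le n),\qquad\pi_d=(1-p)^n,\quad\Omega_d=\omega_0^{\otimes n}\ .
\end{align}
Define
\begin{align}
\rho_{ABC}:=\sum_{i=1}^d\pi_i\proj i_A\otimes J^{\otimes n}\Omega_i(J^{\otimes n})^\dagger\ .
\end{align}
This state has $\dim A=d$ and $\dim C=2^{d-1}$. Its marginal on $B\otimes C$ is $\sigma^{\otimes n}$, for which the operator~\eqref{eq_V} is $V^{\otimes n}$.

Since $A$ is classical and each $\Omega_i$ is a product, $1-E$ is the $\pi$-average of the product of the values of $a$ on the factors of $\Omega_i$. The same holds for the overlap $f(\frac14)$ of Section~\ref{sec_lower}, with $b$ in place of $a$. Likewise, $I=I(A:BC)-I(A:B)$ is the $\pi$-average of the sum of the values of $\Delta$.

Suppose that $x:=np\le1$. Then $x/2\le1-\pi_d\le x$. Lemma~\ref{lem_block} and~\eqref{eq_compare} give
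\begin{align}\label{eq_family}
E=x\cdot O\Bigl(\frac\gamma L+e^{-2L}\Bigr),\qquad\delta=x\cdot O\Bigl(\frac\gamma L+\gamma^2+e^{-2L}\Bigr),\qquad I\ge\frac{x\gamma L}8\ .
\end{align}

\subsection*{Step 3: Choice of parameters}
Let $\ell:=\ln(8d/\eps)$ and $L:=\lceil\ell/8\rceil+5$, and let $c_0\le e^{-48}/16$ be a sufficiently small positive absolute constant. Any $0<x\le c_0\min\{1,\eps L^2\}$ is admissible, because $\ell\ge8L-48$ and hence
\begin{align}
p=\frac x{d-1}\le16c_0L^2e^{-\ell}\le L^2e^{-8L}\le e^{-6L}\ .
\end{align}
With $\gamma=\frac12$ and $x=c_0\min\{1,\eps L\}$, the bounds~\eqref{eq_family} give $E\le\eps$ and $I\ge\frac{c_0}{16}\min\{L,\eps L^2\}$. With $\gamma=1/L$ and $x=c_0\min\{1,\eps L^2\}$, they give $\delta\le\eps$ and $I\ge\frac{c_0}8\min\{1,\eps L^2\}$. Since $8L\ge\ell\ge\ln d$, this proves~\eqref{eq_optE} and~\eqref{eq_optdelta}.

\section{Discussion}
For a fixed marginal $\rho_{BC}$, the conditional mutual information agrees up to a squared logarithm with one quadratic form in $\sqrt{\rho_{ABC}}$, and this form acts trivially on $A$.

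The second logarithm in~\eqref{eq_cor} is a quantum effect. For a probability distribution $p$, let $q:=p_{AB}p_{BC}/p_B$. Then $I(A:C|B)=D(p\|q)$ and $2\delta=\sum(\sqrt p-\sqrt q)^2$, and the argument of Step~3 in Section~\ref{sec_upper} gives $\sum p\sqrt{p/q}\le d$. Under such a moment condition, the relative entropy exceeds the squared Hellinger distance by only a single logarithm~\cite[Theorem~5]{WS95}. Lemma~\ref{lem_curve} can be viewed as a non-commutative substitute for this comparison.

Theorem~\ref{thm_opt} concerns the particular observable~\eqref{eq_V} and the particular isometries~\eqref{eq_U}. We do not know whether another observable depending only on $\rho_{BC}$ achieves a two-sided estimate with a single logarithm. We have also not treated infinite-dimensional systems, although none of our bounds deteriorates as $A$ and $B$ grow with $C$ fixed.

\appendix
\section*{Appendices}

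\section{Two integral formulas}
We use the standard Fourier transforms
\begin{align}\label{eq_fourier}
\int\frac{e^{\ci xt}}{\cosh\pi t}\dt=\frac1{\cosh(x/2)}\qquad\text{and}\qquad\int\beta_0(t)\,e^{\ci xt}\dt=\frac x{\sinh x}\ .
\end{align}
In particular, both weights are probability densities on $\mathbb R$.

\begin{lemma}\label{lem_integrals}
Let $y$ be an exponential sum and let $\tilde y(t):=\frac12\bigl(y(\frac{\ci t}2)+y(\frac{1+\ci t}2)\bigr)$. Then
\begin{align}
y(\tfrac14)=\int\frac{\tilde y(t)}{\cosh\pi t}\dt\qquad\text{and}\qquad\int\beta_0(t)\,y\bigl(\tfrac{1+\ci t}4\bigr)\dt=\int\beta_0(t)\,\tilde y(t)\dt\ .
\end{align}
\end{lemma}
\begin{proof}
By linearity we may take $y(z)=e^{\lambda(z-1/4)}$, for which $\tilde y(t)=\cosh(\lambda/4)\,e^{\ci\lambda t/2}$. Both formulas then follow from~\eqref{eq_fourier}, the second because $\cosh(\frac\lambda4)\frac{\lambda/2}{\sinh(\lambda/2)}=\frac{\lambda/4}{\sinh(\lambda/4)}$.
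\end{proof}

\section{The converse needs both purification and universality}\label{app_examples}
We first consider the map~\eqref{eq_twirl} without purification. Let $W_k$ be Hermitian unitaries on $B$ and let $p_k$ be probabilities. Put $J:=\sum_k\sqrt{p_k}\,W_k\otimes\ket k_C$ and $\cN(X):=\sum_kp_kW_kXW_k$. Let $\rho_{ABC}$ be the uniform mixture of the states $\proj a_A\otimes J\omega_aJ^\dagger$, where the $\omega_a$ average to the maximally mixed state. Then $\rho_{BC}=JJ^\dagger/\dim B$ and $\rho_B=\id/\dim B$. The map~\eqref{eq_twirl} is therefore $X\mapsto J\cN(X)J^\dagger$, and recovery replaces $\omega_a$ by $\cN^2(\omega_a)$.

\begin{example}[The square root]
Let $A$, $B$, and $C$ be qubits. Let $\cN$ flip the bit with probability $p$, and let the two states $\omega_a$ be $\mathrm{diag}(\frac34,\frac14)$ and $\mathrm{diag}(\frac14,\frac34)$. With $h_2$ the binary entropy,
\begin{align}
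I(A:C|B)_\rho=h_2(\tfrac14+\tfrac p2)-h_2(\tfrac14)=\tfrac p2\ln3+O(p^2)\ .
\end{align}
Recovery changes the entry $\frac14$ to $\frac14+p(1-p)$, so its infidelity is $O(p^2)$.
\end{example}

\begin{example}[The dimension of $A$]
The group $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$, whose Cayley graph is the $3$-regular tree, is residually finite. It therefore has a finite quotient $\Gamma$ into which the ball of radius $2L+1$ injects. Let $A$ and $B$ have bases indexed by $\Gamma$, let the $W_k$ be right multiplication by the three generators, and let $p_k=\frac13$. Put
\begin{align}
\omega_a:=\frac1L\sum_{j=0}^{L-1}\cN^{2j}(\proj a)\ .
\end{align}
Then $\|\omega_a-\cN^2(\omega_a)\|_1\le2/L$, so the map~\eqref{eq_twirl} recovers the state with an error that vanishes as $L\to\infty$.

On the other hand, $1-\delta=\tr\bigl(\sqrt{\omega_a}\,\cN(\sqrt{\cN(\omega_a)})\bigr)$, which does not depend on $a$. This is a matrix element, between unit vectors, of the simple random walk on the $3$-regular tree. That operator has norm $2\sqrt2/3$~\cite{Kes59}. By~\eqref{eq_cor}, $I(A:C|B)_\rho\ge\ln\frac98$ for all $L$, although $\dim C=3$.
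\end{example}

Finally we keep the purification but let the isometry depend on the extension. Recovery by a map that alters $B$ is the mechanism studied in~\cite{SR18}.

\begin{example}[State-dependent isometries]
Let $A$ hold a uniformly random string $a\in\{0,1\}^L$, and let $k$ be independent and uniform on $\{0,\ldots,L-1\}$. Let $B$ hold the string $a_1\cdots a_k$ and let $C$ hold the bit $a_{k+1}$. Then $I(A:C|B)_\rho=\ln2$.

Let $W$ be the isometry from $B$ to $B\otimes C$ that splits off the last bit of every non-empty string and sends the empty string to $\ket{0^{L-1}}\ket0$. Both canonical purifications are uniform superpositions over the pairs $(a,k)$. For $k\ge1$, the isometry $W\otimes W$ on $B\bar B$ maps the term $(a,k)$ of $\ket{\sqrt{\rho_{AB}}}$ to the term $(a,k-1)$ of $\ket{\sqrt{\rho_{ABC}}}$. All amplitudes are non-negative, so
\begin{align}
\bra{\sqrt{\rho_{ABC}}}\,W\otimes W\,\ket{\sqrt{\rho_{AB}}}\ge1-\frac1L\ ,
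\end{align}
although $\dim C=2$.
\end{example}

\begin{thebibliography}{99}
\bibitem{AC82} L.~Accardi and C.~Cecchini. Conditional expectations in von Neumann algebras and a theorem of Takesaki. \emph{J. Funct. Anal.}, 45:245--273, 1982.
\bibitem{BSW15} M.~Berta, K.~P. Seshadreesan, and M.~M. Wilde. R\'enyi generalizations of the conditional quantum mutual information. \emph{J. Math. Phys.}, 56:022205, 2015.
\bibitem{DW16} F.~Dupuis and M.~M. Wilde. Swiveled R\'enyi entropies, 2015. arXiv:1506.00981.
\bibitem{FR15} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Commun. Math. Phys.}, 340:575--611, 2015.
\bibitem{HSWZ26} X.~Huang, S.~Sang, C.~Wang, and Y.~Zou. Lifting the mixed to the pure: quantum phases of matter from canonical purification, 2026. arXiv:2610.41926.
\bibitem{JRSWW18} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. \emph{Ann. Henri Poincar\'e}, 19:2955--2978, 2018.
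\bibitem{KB16} M.~J. Kastoryano and F.~G.~S.~L. Brand\~ao. Quantum Gibbs samplers: the commuting case. \emph{Commun. Math. Phys.}, 344:915--957, 2016.
\bibitem{Kes59} H.~Kesten. Symmetric random walks on groups. \emph{Trans. Amer. Math. Soc.}, 92:336--354, 1959.
\bibitem{LFH26} Z.~Li, R.~Firanko, and T.~H. Hsieh. A unified framework for locally stable phases, 2026. arXiv:2605.00088.
\bibitem{Pet86} D.~Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. \emph{Commun. Math. Phys.}, 105:123--131, 1986.
\bibitem{RAW26} R.~Rubboli, A.~Arqand, and M.~M. Wilde. Log-Euclidean R\'enyi conditional mutual information, 2026. arXiv:2609.34699.
\bibitem{SBT17} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. \emph{Commun. Math. Phys.}, 352:37--58, 2017.
\bibitem{SFR16} D.~Sutter, O.~Fawzi, and R.~Renner. Universal recovery map for approximate Markov chains. \emph{Proc. R. Soc. A}, 472:20150623, 2016. arXiv:1504.07251.
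\bibitem{SR18} D.~Sutter and R.~Renner. Necessary criterion for approximate recoverability, 2017. arXiv:1705.06749.
\bibitem{Wil15} M.~M. Wilde. Recoverability in quantum information theory. \emph{Proc. R. Soc. A}, 471:20150338, 2015.
\bibitem{WS95} W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23:339--362, 1995.
\bibitem{Yan26} T.-H. Yang. Quantum data processing equality, 2026. arXiv:2609.33815.
\end{thebibliography}

\end{document}
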